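# When do coefficients matter in finite-field pooling? Sharp thresholds over polynomially large fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random $K$-sparse vector in $\mathbb F_q^N$ is observed through pooled sums. We ask when plain sums, taken with a 0/1 matrix, are as good as sums with random field coefficients over the same pools. Let $N=K^{\nu+o(1)}$ and $q=K^{\beta+o(1)}$, and let each member join a fixed number of random pools. We prove that the two schemes need the same number of pools, to leading order, if and only if $\beta\le1$ or $\nu\le2$. Otherwise plain sums need strictly more, and the ratio can be arbitrarily large. With coefficients, the sharp threshold is a hypergraph orientability threshold. For plain sums we prove a converse given by a polymatroid version of orientability, and show that it is attained when $\beta\le1$ or $\beta>\nu-1$. The thresholds hold in every characteristic. They govern recovery of all but $o(K)$ of the support, and exact recovery once the number of pools per member is a large enough constant.

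**Keywords:** finite fields; pooled observations; sparse recovery; hypergraph orientability; MAP decoding

**Mathematics Subject Classification:** 05C80, 60B20, 94A15, 94B05

## 1. Introduction

### 1.1. Background and motivation

In community state inference, as formulated by Seong [1], each of $N$ members has a state in $\mathbb F_q$. Only $K$ states are nonzero, and each observation is the sum of the states in a pool. The model has an unusual feature: the states range over a large field, but the matrix has entries in $\{0,1\}$. This is natural when samples or counters can be added but not scaled.

### 1.2. Research gap

The upper bound of [1] rests on its Assumption 5.2, which treats a pool sum as uniform whenever the pool meets the error vector. That is essentially the behavior of a pool with independent random coefficients. A 0/1 matrix, however, sends the same value to every pool of a member. This raises two questions.

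(Q1) What are the sharp thresholds, with and without coefficients, when the field grows?

(Q2) For which $N,K,q$ do the coefficients make a difference?

### 1.3. Problem statement

We take $N=K^{\nu+o(1)}$ and $q=K^{\beta+o(1)}$. Counting shows that about $sK$ observations are necessary, where
$$s=1+\frac{\nu-1}{\beta}.$$
We use $M\sim cK$ pools of size $\Theta(N/K)$. At this scale the independent rows of [1] leave a constant fraction of the members unobserved. We therefore arrange the pools in $\Delta$ rounds, each of which partitions the members, and seek the least $c$ that permits recovery.

### 1.4. Contributions

An active member carries $s$ field symbols of information, and one pool can record one symbol. Without coefficients, each further pool receives the same value again. All that is new is which of about $K$ pools received it, and this is worth at most $\log_qK\approx1/\beta$ symbols. We turn this observation into a combinatorial threshold $c_\kappa$, with $\kappa=1$ for weighted pooling and $\kappa=\min\{1,1/\beta\}$ for binary pooling.

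(C1) *Converse (Theorem 4.6).* Below $c_\kappa$, every decoder misses a positive fraction of the support.

(C2) *Achievability (Theorem 5.5).* Above $c_\kappa$, maximum a posteriori (MAP) decoding succeeds for weighted pooling. It also succeeds for binary pooling if $\beta\le1$ or $\beta>\nu-1$. No uniformity assumption is used.

(C3) *Dichotomy (Theorem 6.2).* Coefficients reduce the number of pools exactly when $\beta>1$ and $\nu>2$.

### 1.5. Scope and limitations

The results are information-theoretic and concern the random design of Section 3. Question (Q2) is answered for all $\nu>1$ and $\beta>0$. For (Q1), one case remains open: for binary pooling with $1<\beta\le\nu-1$ we prove the converse, but not that it is attained.

### 1.6. Paper organization

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 compares the two schemes, Section 7 gives numerical values, and Section 8 concludes.

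## 2. Related work

### 2.1. Finite-field sparse recovery and coding theory

Recovery from random matrices with uniformly distributed nonzero entries is studied in [2–4]. Bshouty and Mazzawi [5] determine, up to a constant factor, how many 0/1 measurements are needed over $\mathbb Z_p$ in the worst case. Como and Fagnani [6] study the effect of edge labels on the distance spectra of LDPC codes over a fixed abelian group. Verification decoding exploits large alphabets to obtain thresholds for particular iterative algorithms [7].

### 2.2. Rank and orientability

If the support is known, recovery is a question of rank. Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [8] prove that the normalized rank of a sparse random matrix does not depend on its nonzero entries. Theorem 6.2 determines, for our design, when this invariance survives an unknown support.

Lemma 4.3 borrows from [8] the idea of pinning random coordinates to remove short linear relations. Their lemma leaves $\delta M^j$ proper relations of size $j$. We need a family of only $O(M)$ sets, and obtain it by pinning a small linear number of coordinates and applying the sunflower lemma.

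The link between linear systems and cuckoo hashing appears in [9]. Thresholds for assigning several vertices to each hyperedge are due to Gao and Wormald [10], Lelarge [11], and Leconte, Lelarge and Massoulié [12]. Our $c_1$ is of this type, and its formula for integer $s$ is Lelarge's.

### 2.3. Positioning of the present work

**Table 1.** Comparison with the closest results.

| | Nonzero entries | Support | Conclusion |
|---|---|---|---|
| [1] | All one | Unknown | Order of $M$, assuming uniform pool sums |
| [5] | All one | Unknown | Order of $M$ in the worst case |
| [8] | Arbitrary | Known | Entries do not affect the normalized rank |
| This work | All one, or random | Unknown | Sharp thresholds, and exactly when entries matter |

## 3. System model and problem formulation

### 3.1. The algebraic model

**Definition 3.1** (State vector). The vector $\mathbf x$ is uniform on the set $\mathcal X$ of vectors in $\mathbb F_q^N$ with exactly $K$ nonzero entries. The members of its support $S$ are called *active*.

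**Definition 3.2** (Pooling). There are $\Delta$ rounds of $L$ pools, and $M=\Delta L$. In each round, each member $i$ independently joins one uniformly random pool. Let $E_i$ be its set of pools, and let $\Gamma(R)=\bigcup_{i\in R}E_i$. Column $i$ of $\mathbf A$ has support $E_i$. Its nonzero entries equal $1$ in *binary pooling*, and are independent and uniform on $\mathbb F_q\setminus\{0\}$ in *weighted pooling*. The decoder sees $\mathbf A$ and $\mathbf y=\mathbf A\mathbf x$.

**Assumption 3.3** (Regime). As $K\to\infty$,
$$N=K^{\nu+o(1)},\qquad q=K^{\beta+o(1)},\qquad M/K\to c.$$
The constants $\nu>1$, $\beta>0$, $c>0$ and $\Delta>1+\max\{\nu,s\}$ are fixed.

Thus $|\mathcal X|=q^{sK+o(K)}$, and with high probability (w.h.p.) every pool has size $(1+o(1))(\Delta/c)N/K$. We often use $e^{O(K)}=q^{o(K)}$. Terms $o(K)$ may depend on a fixed small $\epsilon$, but the constants in $O(\epsilon K)$ do not.

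### 3.2. Inference problem and MAP decoding

**Definition 3.4** (Recovery). A decoder returning $\mathbf z\in\mathcal X$ with support $S'$ achieves *support recovery* if $|S\setminus S'|/K\to0$ in probability. It achieves *exact recovery* if $\mathbf z=\mathbf x$ w.h.p. The MAP decoder returns a uniformly random $\mathbf z\in\mathcal X$ with $\mathbf A\mathbf z=\mathbf y$.

**Definition 3.5** (Overload). Put $\kappa=1$ for weighted pooling and $\kappa=\min\{1,1/\beta\}$ for binary pooling. Let
$$g_\kappa(0)=s,\qquad g_\kappa(j)=\bigl(s-1-\kappa(j-1)\bigr)_+\quad(j\ge1).$$
The *overload* of a set $W$ of pools is
$$F_\kappa(W)=\sum_{i\in S}g_\kappa(|E_i\setminus W|)-|W|.$$

The function $g_\kappa$ is convex and nonincreasing, drops by at most $1$ per step, and vanishes for $j\ge\max\{\nu,s\}$. We omit $\kappa$ when it is clear.

*Remark 3.6* (Interpretation). The inequality $F_\kappa\le0$ is the cut condition for an allocation problem. Each active member distributes $s$ units among its pools, placing at most $1+\kappa(j-1)$ units on any $j$ of them. Each pool holds one unit.

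For $\kappa=1$ this is Hall's condition:
$$\max_WF_1(W)=\max_{R\subseteq S}\bigl(s|R|-|\Gamma(R)|\bigr).\tag{3.1}$$
Indeed, $F_\kappa(\Gamma(R))\ge s|R|-|\Gamma(R)|$ always holds. Conversely, given $W$, take $R=\{i\in S:|E_i\setminus W|<s\}$ and use $|\Gamma(R)|\le|W|+\sum_{i\in R}|E_i\setminus W|$.

## 4. Information-theoretic lower bound

### 4.1. Auxiliary lemmas

Let $D_m$ be the number of active members in pool $m$. W.h.p. $\sum_mD_m^2=O(K)$. By Cauchy–Schwarz,
$$\text{a set of pools meeting }\delta K\text{ active members has size }\Omega(\delta^2K).\tag{4.1}$$

**Lemma 4.1** (Expansion). *Let $n$ members choose pools in $r$ rounds. Suppose that constants $a>1$ and $0<\delta\le1$ satisfy $e2^r(n/L)\delta^{a-1}\le1/2$. Then w.h.p. every nonempty set $R$ of at most $\delta L$ of these members meets more than $(r-a)|R|$ pools.*

*Proof.* If $|R|=t$, each of its $rt$ choices repeats an earlier pool with conditional probability at most $t/L$. The failure probability is therefore at most
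$$\sum_{1\le t\le\delta L}\binom nt2^{rt}(t/L)^{at}\le\sum_{1\le t\le\delta L}\bigl[e2^r(n/L)(t/L)^{a-1}\bigr]^t.$$
The $t$-th term is at most $2^{-t}$, and tends to zero for fixed $t$. □

**Lemma 4.2** (The threshold). *The ratio $\max_WF_\kappa(W)/K$ converges in probability to a continuous function $\Phi_\kappa(c)$. There is a constant $c_\kappa\in[s,\Delta(\Delta-1)]$ such that $\Phi_\kappa(c)>0$ exactly when $c<c_\kappa$. If $c>c_\kappa$, then for every $\delta>0$ there is an $\eta>0$ such that w.h.p.*
$$F_\kappa(W)\le-\eta K\quad\text{whenever }W\text{ meets at least }\delta K/2\text{ active members}.\tag{4.2}$$

*Proof. Convergence.* Since $g$ is convex, each term of $F$ is supermodular. Hence the Lovász extension
$$\widehat F(w)=\int_0^1F(\{m:w_m>\tau\})\,d\tau$$
is concave on $[0,1]^M$ and has the same maximum as $F$ [13]. The term of member $i$ has a supergradient with entries in $[0,1]$ that depends only on $w|_{E_i}$; break ties symmetrically by averaging.

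Run $n$ steps of projected supergradient ascent from $0$, with step size $n^{-1/2}$. By the standard guarantee for this method, the average value of the iterates is within
$$\frac{M+\sum_m(1+D_m)^2}{2\sqrt n}=O(K/\sqrt n)$$
of the maximum. For fixed $n$, this average is a sum of bounded functions of neighborhoods of bounded radius in the hypergraph $(E_i)_{i\in S}$. That hypergraph converges locally in probability to the Galton–Watson hypertree with Poisson$(\Delta/c)$ degrees. So the average, divided by $K$, converges in probability. Letting $n\to\infty$ gives the limit $\Phi_\kappa(c)$.

Adding a member raises $\max F$ by between $0$ and $s$. Hence $\Phi_\kappa$ is continuous, and its zero set is closed upward.

*Range.* Taking $W$ to be all pools gives $\Phi_\kappa(c)\ge s-c$. If $c>\Delta(\Delta-1)$, the hypergraph is subcritical, and all but $o(K)$ members lie in tree components. Rooting the trees gives each such member $\Delta-1$ pools of its own. Since $g(j)\le(\Delta-1-j)_+$, we get $\Phi_\kappa(c)=0$.

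*Slack.* Let $c>c_\kappa$, and add $\Theta(K)$ fresh active members so that the ratio of pools to active members falls to $c_\kappa$. A set $W$ as in (4.2) has $|W|\ge wK$ for a constant $w>0$.

Suppose $F(W)>-wK/2$ before the addition. Then $\Omega(K)$ members contribute positively to $F(W)$, and $\Omega(K)$ of them meet $W$ in the same set $I$ of rounds. By (4.1), $W$ contains a positive fraction of the pools of every round in $I$. Each fresh member therefore contributes at least a positive constant in expectation. For some constant $\eta\in(0,w/2)$, the fresh members raise $F(W)$ by at least $2\eta K$ w.h.p.

If (4.2) fails, choose a violating $W$ before the addition. Afterward its overload exceeds $\eta K$ w.h.p. Since $\Phi_\kappa(c_\kappa)=0$, failure has probability $o(1)$. □

The next two lemmas concern binary pooling. Identify a set of pools with its indicator vector in $\mathbb F_q^M$. Fix $\epsilon\in(0,1)$ and an integer $B\ge2$ with $(1-\epsilon^{2\Delta})^B\le1/2$.

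A nonempty set $Y$ is a *core* of a subspace $V$ if $V$ contains sets $Y\cup P_1,\dots,Y\cup P_B$ of size at most $\Delta$, where $Y,P_1,\dots,P_B$ are nonempty and pairwise disjoint. A set $\pi\in V$ with $2\le|\pi|\le\Delta$ is *rare in $V$* if no proper subset of $\pi$ is a core of $V$.

The Erdős–Rado lemma [14] says that any family of more than $j!(B-1)^j$ sets of size $j$ contains a sunflower with $B$ petals. Applying it to the rare sets through a given pool shows that
$$\text{every subspace has }O_\epsilon(M)\text{ rare sets}.\tag{4.3}$$

A *family of pieces* $\mathcal P$ assigns to each member $i$ under consideration some disjoint subsets of $E_i$, each of size at least $2$. Pieces of different members are counted separately. Call $\mathcal P$ *rigid* if each piece is rare in $\operatorname{span}\mathcal P$. Subfamilies of rigid families are rigid.

**Lemma 4.3** (Splitting). *Let at most $2K$ arbitrary columns $E_i$ span $V$. There are a set $W$ of pools and a rigid family $\mathcal P$ of pieces such that:*

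1. *for all but $O(\epsilon K)$ members $i$, the pieces of $i$ partition $E_i\setminus W$;*
2. $\dim V\ge|W|+\operatorname{rank}\mathcal P-O(\epsilon K)$.

*Proof.* Partition each $E_i$ into nonempty parts so as to maximize
$$\epsilon\cdot(\text{total number of parts})-\dim V',$$
where $V'$ is the span of all parts. Comparison with the trivial partitions gives $\dim V'\le\dim V+2\epsilon\Delta K$.

Put $W=\{m:\{m\}\in V'\}$. Singleton parts lie in $W$. Larger parts avoid $W$, since otherwise they could be split without enlarging $V'$.

Suppose $b$ of the larger parts are not rare in $V'$. Select each pool independently with probability $\epsilon^2$, and adjoin the selected unit vectors to $V'$. Consider a non-rare part $\pi$ with core $Y\subsetneq\pi$. With probability at least $1/2$, one of the petals $P_1,\dots,P_B$ is entirely selected. Then both $Y$ and $\pi\setminus Y$ lie in the enlarged space.

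Split every part for which this happens. The objective increases in expectation by at least $\epsilon b/2-\epsilon^2M$, so maximality gives $b\le2\epsilon M$.

Let $\mathcal P$ consist of the rare parts. It is rigid and satisfies the first claim. The second follows from $V'\supseteq\mathbb F_q^W\oplus\operatorname{span}\mathcal P$. □

A *pattern* specifies the member and the set of rounds of each piece. On at most $2K$ given members, there are $e^{O(K)}$ choices of a pattern together with a subfamily $\mathcal B$.

**Lemma 4.4** (Cost of dependent pieces). *For a fixed pattern and subfamily $\mathcal B$,*
$$\Pr(\mathcal P\text{ is rigid and spanned by }\mathcal B)\le q^{-\kappa\sum_{\pi\in\mathcal P\setminus\mathcal B}(|\pi|-1)+o(K)}.\tag{4.4}$$
*Consequently, w.h.p.*
$$\operatorname{rank}\mathcal P\ge|\mathcal P|-\epsilon K\quad\text{for every rigid family on }S.\tag{4.5}$$

*Proof.* The pieces are independent random sets. Expose those in $\mathcal B$. By (4.3), each remaining piece $\pi$ must be one of $O_\epsilon(M)$ specified sets, which has probability $O_\epsilon(K^{1-|\pi|})$. Since $K\ge q^{\kappa-o(1)}$, this proves (4.4). A union bound over patterns and subfamilies gives (4.5). □

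**Lemma 4.5** (Nullity). *For either scheme and every $\epsilon>0$, w.h.p. the submatrix $\mathbf A_S$ has nullity at most $s^{-1}\max_WF(W)+O(\epsilon K)$.*

*Proof.* For binary pooling, Lemma 4.3 and (4.5) give a set $W$ with
$$\operatorname{rank}\mathbf A_S\ge|W|+\#\{i\in S:E_i\not\subseteq W\}-O(\epsilon K).$$
Now use $\#\{i\in S:E_i\subseteq W\}-|W|\le F(W)/s$.

For weighted pooling, Hall's theorem matches all but $\max_R(|R|-|\Gamma(R)|)\le s^{-1}\max F$ active members to distinct pools. Put the matched entries on the diagonal of a square submatrix. Condition on its other entries, and expose the diagonal in order while maintaining a nonsingular principal minor. Each index extends the minor unless its diagonal entry takes one specified value. The expected number of lost indices is at most $K/(q-1)=o(K)$. □

### 4.2. Main result: lower bound

**Theorem 4.6** (Converse). *For either scheme, if $c<c_\kappa$, there is an $\epsilon>0$ such that every decoder has $|S\setminus S'|>\epsilon K$ w.h.p.*

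*Proof.* Write $\Phi=\Phi_\kappa(c)>0$. Given $\mathbf A$, call $\mathbf x$ *typical* if $|\max F-\Phi K|\le\epsilon K$ and the bound of Lemma 4.5 holds. This happens w.h.p. Fix $\mathbf A$. We claim that typical vectors produce at most
$$q^{(s-\Phi+\epsilon)K+o(K)}\tag{4.6}$$
different observations.

If $\kappa=1$, take $R$ attaining (3.1) and put $W=\Gamma(R)$. The observation is determined by $W$, $\mathbf y_W$ and the nonzero entries of $\mathbf x$ outside $R$. For given sizes, there are at most $q^{|W|+s(K-|R|)+o(K)}$ such descriptions. This gives (4.6).

If $\kappa<1$, the scheme is binary. Take $W$ maximizing $F$. The observation is determined by $W$, $\mathbf y_W$ and, for each $j\ge1$, the *unordered* multiset of the $n_j$ pairs $(E_i\setminus W,x_i)$ with $i\in S$ and $|E_i\setminus W|=j$. Such a pair has at most $Q_j=q\min\{M^j,N\}\ge K$ possible values. The number of multisets is therefore at most
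$$(2eQ_j/n_j)^{n_j}\le e^{O(K)}(Q_j/K)^{n_j}=q^{(s-g(j))n_j+o(K)}.$$
Multiplying over $j$ and by $q^{|W|}$ gives $q^{sK-F(W)+o(K)}$. Summing over $W$ and $(n_j)$ gives (4.6) again.

We may assume the decoder is deterministic. For each observation, at most $q^{O(\epsilon K)}$ supports $S$ satisfy $|S\setminus S'|\le\epsilon K$. Each carries at most $q^{\Phi K/s+O(\epsilon K)}$ typical solutions. Dividing by $|\mathcal X|$ bounds the success probability by
$$q^{-(1-1/s)\Phi K+O(\epsilon K)}+o(1),$$
which tends to zero for small $\epsilon$. □

## 5. Upper bound via MAP decoding

### 5.1. Error events and auxiliary lemmas

Throughout this section $c>c_\kappa$. For a candidate $\mathbf z\in\mathcal X$ with support $S'$, put
$$R=S\setminus S',\qquad T=S'\setminus S,\qquad t=|R|=|T|.$$

**Lemma 5.1** (Large errors when $\kappa=1$). *Suppose pooling is weighted, or is binary with $\beta\le1$. For every $\delta>0$, w.h.p. no solution of $\mathbf A\mathbf z=\mathbf y$ in $\mathcal X$ has $t\ge\delta K$.*

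*Proof.* Fix $\mathbf x$. Write $\mathbf u=\mathbf x-\mathbf z$ and $C=\{i\in S\cap S':u_i\ne0\}$. There are $q^{o(K)}$ choices of $(R,C)$, and then at most $q^{st+o(K)}$ choices of $(T,\mathbf z_T)$. We count solutions on the event (4.2), which implies
$$|\Gamma(R\cup C')|\ge s(t+|C'|)+\eta K\qquad\text{for all }C'\subseteq C.\tag{5.1}$$

*Weighted pooling.* There are at most $q^{|C|}$ choices of $\mathbf u_C$. Given the pools, the coordinates of $\mathbf A\mathbf u$ in $\Gamma(R\cup C)$ vanish independently, each with probability at most $1/(q-1)$. By (5.1), the expected count is at most $q^{-\eta K+o(K)}$.

*Binary pooling.* Let $1/\epsilon$ be a large integer. Since $\beta\le1$, Chernoff's bound lets us assume that no nonzero value occurs more than $Kq^{-1+\epsilon}$ times in $\mathbf x$.

Give each $i\in R$ the level $h_i=1-\epsilon$. Give each $i\in C$ the largest level $h_i\in\{0,\epsilon,\dots,1-\epsilon\}$ for which $u_i$ occurs at most $Kq^{-h_i}$ times in $\mathbf u_C$. A level $h<1-\epsilon$ contains at most $q^{h+\epsilon}=o(K)$ distinct values. Listing these values first shows that, for given levels, $\mathbf u_C$ has at most
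$$q^{\sum_{i\in C}h_i+\epsilon K+o(K)}\tag{5.2}$$
possibilities. The levels themselves have $q^{o(K)}$ possibilities.

Fix $\mathbf z$, and condition on the pools of all members outside $R\cup C$. Let pool $m$ contain $k_m$ members of $R\cup C$, with highest level $H_m$; put $H_m=0$ if $k_m=0$. The sequence $(k_m,H_m)_m$ has $q^{o(K)}$ possibilities.

List these $k_m$ members with one of highest level last. The equation $(\mathbf A\mathbf u)_m=0$ determines the $\mathbf u$-value of the last member, leaving at most $2Kq^{-H_m}$ choices for it. Thus pool $m$ has at most $2K^{k_m}q^{-H_m}$ possible lists. Each complete placement has probability $L^{-\sum_mk_m}$. So the probability of obtaining $\mathbf A\mathbf u=\mathbf 0$ with a given sequence is at most $q^{-\sum_mH_m+o(K)}$.

Put $C_\tau=\{i\in C:h_i>\tau\}$. By (5.1),
$$\sum_mH_m=\int_0^{1-\epsilon}|\Gamma(R\cup C_\tau)|\,d\tau\ge(1-\epsilon)(st+\eta K)+\sum_{i\in C}h_i.$$
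Together with (5.2), this bounds the expected count by $q^{-\eta K+O(\epsilon K)}$. Take $\epsilon$ small. □

When $q$ is much larger than $K$, the position of one member cannot supply a full symbol of randomness, and this argument loses too much. We replace it by an argument that treats the true and false supports symmetrically.

**Lemma 5.2** (Large errors when $s<2$). *For binary pooling with $s<2$ and every $\delta>0$, the MAP estimate has $t<\delta K$ w.h.p.*

*Proof. Step 1: reduction to rank.* Take $\eta$ from Lemma 4.2 and let $\epsilon$ be small. Write $F^U$ for the overload defined by a $K$-set $U$ in place of $S$. Call $U$ *good* if it satisfies (4.2), (4.5) and $\max F^U\le\epsilon K$.

The set $S$ is good w.h.p. The MAP estimate is a sample from the posterior, so $(\mathbf A,\mathbf z)$ has the same law as $(\mathbf A,\mathbf x)$. Hence $S'$ is also good w.h.p. It suffices to show that the expected number of solutions with $t\ge\delta K$ and both supports good tends to zero.

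Fix $S$ and $t$. There are at most $q^{(s-1)t+o(K)}$ choices of $S'$. For each, let $V$ be the span of the columns in $S\cup S'$. The kernel of $[\mathbf A_S\mid-\mathbf A_{S'}]$ has $q^{2K-\dim V}$ elements. Averaging over the $(q-1)^K$ values of $\mathbf x$, the contribution of $S'$ is at most
$$q^{o(K)}\,\mathbb E\bigl[q^{K-\dim V}\mathbf 1\{S,S'\text{ good}\}\bigr].\tag{5.3}$$
Here $S'$ is fixed, so the columns are independent.

*Step 2: two bases.* Apply Lemma 4.3 to $S\cup S'$, obtaining $W$ and $\mathcal P$. Put $j_i=|E_i\setminus W|$. Choose a basis $\mathcal B\subseteq\mathcal P$ that extends a basis of the pieces of $S$. Choose a second basis $\mathcal B'\subseteq\mathcal P$ that extends a basis of the pieces of $S'$.

Record $W$, the numbers $j_i$, the pattern, and which pieces lie in each basis. There are $e^{O(K)}$ possible records.

For each of the two bases, charge a piece $1$ if it belongs to that basis, and $\kappa(|\pi|-1)$ otherwise. Let $\chi_i$ be the total charge on the pieces of member $i$. The probability of a record is at most the geometric mean of the two bounds (4.4). Also,
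$$\dim V\ge|W|+\tfrac12(|\mathcal B|+|\mathcal B'|)-O(\epsilon K).$$
So the record contributes at most $q^{K-|W|-\frac12\sum_i\chi_i+O(\epsilon K)}$ to (5.3). Including the choices of $S'$ gives $q^{\Psi+O(\epsilon K)}$, where
$$\Psi=\sum_{i\in S\cap S'}\Bigl(1-\frac{\chi_i}2\Bigr)+\frac12\sum_{i\in R\cup T}(s-\chi_i)-|W|.$$

*Step 3: bounding the charges.* By (4.5), all but $\epsilon K$ pieces of $S$ lie in $\mathcal B$, and likewise for $S'$ and $\mathcal B'$. Discard the members owning an exceptional piece and those excepted in Lemma 4.3. This changes $\Psi$ by $O(\epsilon K)$. Consider a remaining member $i$.

- If $i\in S\cap S'$ and $j_i\ge1$, it has a piece in both bases, so $\chi_i\ge2$. Thus $1-\chi_i/2\le g(j_i)$. This also holds if $j_i=0$.
- If $i\in R\cup T$ and $j_i\ge1$, all its pieces lie in the basis belonging to its own support. With two or more pieces, $\chi_i\ge2$. With one piece, $\chi_i\ge1+\min\{1,\kappa(j_i-1)\}$. Since $s<2$, both cases give $s-\chi_i\le g(j_i)$. This also holds if $j_i=0$.
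- If $i\in R$ and $j_i=\Delta$, the same bounds give $s-\chi_i\le-\zeta$, where $\zeta=\min\{2,1+\kappa(\Delta-1)\}-s>0$.

Therefore
$$\Psi\le\frac{F^S(W)+F^{S'}(W)}2-\frac\zeta2\,\#\{i\in R:j_i=\Delta\}+O(\epsilon K).$$
If $W$ meets at least $\delta K/2$ members of $S$, then $F^S(W)\le-\eta K$. Otherwise at least $\delta K/2$ members of $R$ have $j_i=\Delta$. In both cases
$$\Psi\le-\min\{\eta/2,\zeta\delta/4\}K+O(\epsilon K).$$
Take $\epsilon$ small, and sum over records and over $t$. □

The next two lemmas upgrade support recovery to exact recovery. They hold for both schemes.

**Lemma 5.3** (Full rank). *Fix $\alpha\in(0,1/2)$. If the number $r$ of rounds is large enough in terms of $\alpha$, any given set of at most $(1-2\alpha)rL$ columns is linearly independent w.h.p.*

*Proof.* Draw $\lfloor(1-\alpha)rL\rfloor$ columns in order. For the span $V$ of the earlier columns, there is a set $I$ of at least $\alpha rL$ pools with $V\cap\mathbb F_q^I=\{\mathbf 0\}$. Given the entries of the next column outside $I$, at most one completion lies in $V$. If $I_k$ is the part of $I$ in round $k$, the column thus lies in $V$ with probability at most
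$$\prod_{k=1}^r\Bigl(1-\frac{|I_k|}L+\frac1L\Bigr)\le e^{-\alpha r+o(1)}.$$
So the nullity is at most $2e^{-\alpha r}rL$ w.h.p.

For large $r$, Lemma 4.1 applies with $a=r/2$ and $\delta=1/8$. Every nonempty set of at most $L/8$ columns then has a pool that it meets exactly once. Hence every nonzero kernel vector has weight greater than $L/8$.

Delete uniformly random columns until $\lfloor(1-2\alpha)rL\rfloor$ remain. While the kernel is nonzero, each deletion lowers its dimension with probability at least $1/(8r)$. If $\alpha/(8r)>2e^{-\alpha r}$, the kernel vanishes w.h.p. The surviving columns have the original product distribution. □

**Lemma 5.4** (Small errors). *There is a constant $\Delta_0(\nu,\beta)$ with the following property. If $\Delta\ge\Delta_0$, then for some $\delta>0$, w.h.p. no solution $\mathbf z\in\mathcal X\setminus\{\mathbf x\}$ has $t\le\delta K$.*

*Proof.* Put $\rho=\min\{1,\beta\}/2$. W.h.p. no nonzero value occurs more than $K^{1-\rho}$ times in $\mathbf x$; fix such an $\mathbf x$. Reserve $\ell$ rounds, where $\ell$ is the least integer with $\rho\ell/2>\nu+\beta$. In particular $\ell>4$.

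Since $c>s>1$, Lemma 5.3 applies to the other $\Delta-\ell$ rounds once $\Delta$ is large in terms of $\nu$ and $\beta$. Condition on those rounds, with the columns in $S$ linearly independent there. A solution is then determined by $(T,\mathbf z_T)$. This excludes $t=0$, and leaves at most $(Nq)^t$ candidates for each $t\ge1$. The candidates do not depend on the reserved rounds.

Apply Lemma 4.1 to the reserved rounds with $a=\ell/4$. For small $\delta$, w.h.p. every $R\subseteq S$ of size $1\le t\le\delta K$ meets more than $3\ell t/4$ reserved pools. At least $\ell t/2$ of these contain exactly one member of $R$.

Fix a candidate and condition on all columns outside $R$. The equation $\mathbf A\mathbf z=\mathbf y$ prescribes a value $\mathbf v$ for $\mathbf A_R\mathbf x_R$ on the reserved pools. We may assume $\mathbf v$ has at most $\ell t$ nonzero entries. The pools met exactly once lie in its support, so $\lceil\ell t/2\rceil$ of them can be chosen in at most $2^{\ell t}$ ways.

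In binary pooling, each chosen pool $m$ must receive one of at most $K^{1-\rho}$ members of value $v_m$, and each such placement has probability $1/L$. In weighted pooling, each chosen pool prescribes one coefficient. In either case, the probability that the candidate survives and the expansion event holds is at most $2^{\ell t}K^{-(\rho-o(1))\ell t/2}$. Finally,
$$\sum_{t\ge1}\bigl(Nq\,2^\ell K^{-\rho\ell/2+o(1)}\bigr)^t\to0.\qquad\square$$

### 5.2. Main result: upper bound

**Theorem 5.5** (Achievability). *Suppose pooling is weighted, or is binary with $\beta\le1$ or $\beta>\nu-1$. If $c>c_\kappa$, MAP decoding achieves support recovery. If also $\Delta\ge\Delta_0(\nu,\beta)$, it achieves exact recovery.*

*Proof.* The condition $\beta>\nu-1$ is equivalent to $s<2$. Lemmas 5.1 and 5.2 therefore give the first claim. Combining it with Lemma 5.4 gives the second. □

## 6. The value of coefficients and gap analysis

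### 6.1. The dichotomy

**Proposition 6.1** (Strict separation). *If $\beta>1$ and $\nu>2$, then $c_{1/\beta}>c_1$.*

*Proof.* Put $\kappa=1/\beta$. Then $g_\kappa\ge g_1$, and
$$\gamma:=g_\kappa(2)-g_1(2)=\min\{1,s-1\}-\kappa>0.$$
We find a maximizer of $F_1$ that misses exactly two pools of linearly many members.

Let $c\in[c_1/2,c_1)$. All constants below are uniform over this interval. Since $F_1$ is supermodular, it has a largest maximizer $W^*$. Let $W_i^*$ be the largest maximizer after deleting member $i$. Restoring $i$ adds a nondecreasing function of $W$, so supermodularity gives $W_i^*\subseteq W^*$.

After deleting $i$, let $R$ attain (3.1). Since $c<c_1$, w.h.p. $|\Gamma(R)|<s|R|$. Lemma 4.1 with $a=\Delta-s>1$ then forces $|R|=\Omega(K)$. The set $\Gamma(R)$ is a maximizer, so it lies in $W_i^*$. By (4.1), $W_i^*$ contains a positive fraction of the pools of every round.

Call $i$ *special* if its pools in the first two rounds contain no other active member, and its other pools lie in $W_i^*$. The set $E_i$ is independent of the other members. Hence $i$ is special with probability at least a constant $p>0$.

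Remove from $W^*$ the first two pools of every special member, and call the result $W$. Removing one such pool saves $1$ and lowers a single term of $F_1$ by at most $1$. Thus $F_1(W)\ge F_1(W^*)\ge0$. Every special member now has exactly two pools outside $W$, so
$$F_\kappa(W)\ge\gamma\cdot\#\{\text{special members}\}.$$
Taking expectations gives $\Phi_\kappa(c)\ge\gamma p$. Let $c\uparrow c_1$. By continuity $\Phi_\kappa(c_1)>0$, so $c_\kappa>c_1$. □

**Theorem 6.2** (When coefficients matter). *Under Assumption 3.3, the following hold for support recovery. They also hold for exact recovery if $\Delta\ge\Delta_0(\nu,\beta)$.*

1. *If $\beta\le1$ or $\nu\le2$, binary and weighted pooling have the same sharp threshold $M\sim c_1K$.*
2. *If $\beta>1$ and $\nu>2$, the interval $(c_1,c_{1/\beta})$ is nonempty. For every $c$ in it, weighted pooling succeeds, while with binary pooling every decoder misses a positive fraction of the support w.h.p.*

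*Proof.* If $\beta\le1$, both schemes have $\kappa=1$. If $\beta>1$ and $\nu\le2$, then $s<2$ and $g_{1/\beta}=g_1$, since the two functions agree at $0$ and $1$ and vanish from $2$ onward. Theorems 4.6 and 5.5 give the first claim. Together with Proposition 6.1, they give the second. □

### 6.2. Size of the gap and saturation

**Proposition 6.3.** *(a) If $\beta=2$ and $\nu=\Delta-2$, then $c_{1/\beta}/c_1\to\infty$ as $\Delta\to\infty$. (b) For fixed $\nu$ and $\beta$, and for either scheme, $c_\kappa\to s$ as $\Delta\to\infty$.*

*Proof.* (a) Here $s=(\Delta-1)/2$. At $c=9\Delta$, Lemma 4.1 with $a=\Delta-s$ and $\delta=1/8$ applies to every nonempty $R\subseteq S$. By (3.1), $c_1\le9\Delta$.

Now fix $\lambda>0$, set $c=\Delta/\lambda$, and take $W=\{m:D_m\ge3\}$. Since $g_{1/2}(j)\ge(\nu-j)/2$,
$$2F_{1/2}(W)\ge\nu K-\sum_m\min\{2,D_m\}.$$
With $Z\sim\mathrm{Poisson}(\lambda)$, this gives
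$$2\Phi_{1/2}(c)\ge\Delta-2-\Delta\,\mathbb E\min\{2,Z\}/\lambda.$$
The right side is positive for large $\Delta$. As $\lambda$ is arbitrary, $c_{1/2}/\Delta\to\infty$.

(b) Fix $c>s$ and put $J=\lceil\max\{\nu,s\}\rceil$. If $F(W)>0$, then for some $t\ge1$ we have $|W|<st$, and $t$ active members each have at least $\Delta-J$ pools in $W$. By the arithmetic–geometric mean inequality, a given member does so with probability at most $(e\Delta)^J(st/M)^{\Delta-J}$. A union bound over the members and over $W$ gives at most
$$\sum_{t=1}^K\bigl[e^{s+1}(e\Delta)^J(st/M)^{\Delta-J-s-1}\bigr]^t.$$
Since $st/M\le s/c+o(1)$ and $s/c<1$, this tends to zero for every large fixed $\Delta$. □

*Remark 6.4* (Pool size). In the range of Theorem 5.5, for every $\epsilon>0$, pools of size $O_{\epsilon,\nu,\beta}(N/K)$ permit exact recovery from $(1+\epsilon)\log_q|\mathcal X|$ observations. The factor $\ln q$ in the saturation point $(N/2K)\ln q$ of [1] is therefore unnecessary there when the pools are arranged in rounds.

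## 7. Numerical evaluation of the threshold

The limit in Lemma 4.2 depends only on the local limit of the hypergraph, which our design shares with the uniform random $\Delta$-uniform hypergraph. For integer $s$, (3.1) and Hall's theorem thus identify $1/c_1$ with the $(s,1)$-orientability threshold. By [11, Theorems 1 and 2],
$$c_1=\frac{\Delta}{\xi}\Pr\bigl(\mathrm{Bin}(\Delta-1,e^{-\xi})<s\bigr),$$
where $\xi$ is the unique positive solution of
$$\xi\,\mathbb E\bigl(s-\mathrm{Bin}(\Delta,e^{-\xi})\bigr)_+=\Delta\bigl(1-e^{-\xi}-\xi e^{-\xi}\bigr)\Pr\bigl(\mathrm{Bin}(\Delta-1,e^{-\xi})<s\bigr).$$

**Table 2.** Support recovery threshold of both schemes for $\nu=2$ and $\beta=1$, computed from the critical loads in [11]. The counting bound is $s=2$.

| $\Delta$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $M/K$ | 2.633 | 2.264 | 2.133 | 2.072 |

## 8. Conclusions

When each member joins a fixed number of random pools, plain sums are as good as randomly weighted sums exactly when $q\le K^{1+o(1)}$ or $N\le K^{2+o(1)}$. Outside this range, repeating the same value in several pools costs a constant factor in the number of observations. That factor is exactly $c_{1/\beta}/c_1$ when $\beta>\nu-1$, and at least this large when $1<\beta\le\nu-1$. We expect equality in the latter range too, but have not proved it. It is also open whether efficient decoders can reach these thresholds on this design.
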